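# How Often Must a Debt Based Policy Consult the Debts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Hou and Kumar measure a policy for a wireless network with hard deadlines by the almost sure growth of each client's debt on the scale $\phi(t)=\sqrt{2t\log\log t}$. The policy they analyze re-sorts the clients in every frame. We ask how often the schedule really has to be revised. We allow any number $N\ge2$ of clients, any frame length and unequal reliabilities, and assume that the constraint on the full set of clients is the only tight one.

For known reliabilities, the answer depends on the sum $V$ of the requested debt constants and on two explicit constants $\sigma<\kappa$. No policy achieves $V<\sigma$, and $V\ge\kappa$ needs no revisions. For $\sigma\le V<\kappa$, the least number of revisions in $T$ frames is almost surely $(\log T)^{1-V^2/\kappa^2+o(1)}$. If each revision must be booked at the previous one, it is asymptotic to $\log T/\log\frac{\kappa^2}{\kappa^2-V^2}$. If the calendar is fixed in advance, it is asymptotic to $\log T/\log\frac{\kappa^2-\sigma^2}{\kappa^2-V^2}$ for $V>\sigma$, and is superlogarithmic for $V=\sigma$. For frames of one slot and unknown reliabilities, $(1+o(1))\log T/\log\log\log T$ revisions suffice to achieve $V=\sigma$, and this many are necessary at almost every critical reliability vector.

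## I. Introduction

An access point sends real-time traffic to $N\ge 2$ clients. Time is slotted, and $\tau$ consecutive slots form a frame. Each client has one new packet per frame, which is discarded if it is still undelivered when the frame ends. One transmission fits in a slot. A transmission to client $i$ succeeds with probability $p_i\in(0,1)$, independently of the past. Client $i$ asks for a long-run average of $q_i$ deliveries per frame.

This model is due to Hou, Borkar and Kumar [1]. Let $\gamma_i$ be the geometric number of attempts that a packet of client $i$ needs, and put $f(S)=E\min(\tau,\sum_{i\in S}\gamma_i)$. They proved that $q$ is feasible exactly when $\sum_{i\in S}q_i/p_i\le f(S)$ for all $S$. They also proved that every feasible $q$ is met by the maximum weighted debt first (MWDF) policy, which ranks the clients in each frame by weighted values of the debts

$$d_i(t)=tq_i-\#\{\text{deliveries to client } i \text{ in frames }1,\dots,t\}.$$

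Singh, Hou and Kumar [2] studied how large the debts become in heavy traffic. As in their work, we assume throughout that only the constraint on all the clients is tight:

$$\sum_{i=1}^N\frac{q_i}{p_i}=f(\{1,\dots,N\}),\qquad \sum_{i\in S}\frac{q_i}{p_i}<f(S)\quad\text{for }\emptyset\ne S\subsetneq\{1,\dots,N\}.\tag{1}$$

Using their cost, we say that a policy *attains* $v\in\mathbb R^N$ if

$$\limsup_{t\to\infty}\frac{d_i(t)}{p_i\,\phi(t)}\le v_i\quad\text{a.s. for every }i,\qquad \phi(t)=\sqrt{2t\log\log t}.$$

We write $V=\sum_i v_i$.

The MWDF policy acts on the debts in every frame. This is costly when a new schedule has to be distributed, or when the debts have to be collected from the clients. We therefore let the access point write a schedule for all future frames, and count how often it must rewrite that schedule in order to attain $v$. Each rewriting is an *update*. Acknowledgments may still be used inside a frame, but information passes from one frame to later frames only through updates. When $\tau=1$, updates are the only use of feedback.

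Suppose first that the reliabilities are known. Section II defines two constants $\sigma<\kappa$. No policy attains $V<\sigma$, and no update is needed if $V\ge\kappa$. For $\sigma\le V<\kappa$ we obtain the following table. Each entry is an almost sure lower bound for every policy in its class that attains $v$, and is achieved by one such policy.

| When updates occur | Least number of updates in $T$ frames |
|---|---|
| On a fixed calendar (time-triggered), $V>\sigma$ | $(1+o(1))\,\log T\big/\log\frac{\kappa^2-\sigma^2}{\kappa^2-V^2}$ |
| Each booked at the previous update (self-triggered) | $(1+o(1))\,\log T\big/\log\frac{\kappa^2}{\kappa^2-V^2}$ |
| At arbitrary stopping times (event-triggered) | $(\log T)^{1-V^2/\kappa^2+o(1)}$ |

At the optimum $V=\sigma$, the three classes need superlogarithmically, logarithmically and sublogarithmically many updates, respectively.

The case $\tau=1$ shows how this relates to [2]. With $c_i=q_i(1-p_i)/p_i^2$, the constants are

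$$\sigma=\Big(\sum_i c_i\Big)^{1/2},\qquad \kappa=\sum_i\sqrt{c_i}.$$

The upper bound for MWDF in [2, Theorem 5] is $v_i=\kappa/N$. It is exactly the level at which feedback becomes unnecessary, and its ratio to the optimum determines how much feedback the optimum requires. For $N$ identical clients with $\tau=1$, the optimal constant can be attained with $(\log T)^{1-1/N+o(1)}$ bits of feedback in total, and the exponent cannot be lowered.

These schedules rely on exact knowledge of $p$. For $\tau=1$ we also find the cost of not knowing it. The number of event-triggered updates becomes $(1+o(1))\log T/\log\log\log T$, with the lower bound holding for almost every $p$ that satisfies (1).

The analysis of [2] was extended to longer frames in [3]. Later work optimizes the temporal variances of the deliveries, in this model [4] and in related ones [5], [6]. The policies of [2]–[5] use the current debts in every frame or slot. In queueing systems, infrequent state information is known to suffice for stability [7]. Sparse communication can give good load balancing [8] and heavy traffic optimality [9], and there are delay lower bounds under message constraints [10]. Those results concern the rate of messages per unit time. Here that rate can be zero, and the question is the growth of the total number along one sample path.

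The three triggering classes are standard in control [11], and the advantage of event-based sampling was shown by Åström and Bernhardsson [12]. Letting a node report when it departs from the controller's prediction is also the idea in [8]. The almost-every-parameter form of our last bound is in the spirit of Rissanen [13]. We know of no earlier result on the number of updates needed for an iterated logarithm cost.

The proofs rest on one observation. Updates let the clients share their fluctuations, whose total has standard deviation $\sigma$ per frame. Between updates, each client must absorb its own fluctuations, and the individual standard deviations add up to at least $\kappa$. Section II formulates the problem, and Section III turns this observation into a lower bound and a matching construction. Sections IV–VI treat the three classes, Section VII treats unknown reliabilities, and Section VIII concludes.

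## II. Problem Formulation

Let $\gamma_i(t)$ be the number of attempts needed by client $i$'s packet in frame $t$, and let $\xi_i(t)$ indicate its delivery. Put $x_i=d_i/p_i$ and $W=\sum_i x_i$. Let $\mathcal H_t$ be generated by an independent random seed and the transmission outcomes in frames $1,\dots,t$. Let $\mathcal F_t\supseteq\mathcal H_t$ be generated by the seed and all $\gamma_i(l)$ with $l\le t$. The letters $c,C$ denote positive constants that may change from line to line.

A *rule* is a deterministic way to run one frame. In each slot it picks an undelivered packet or idles, based on the earlier outcomes in that frame. There are finitely many rules, and they include the $N!$ priority orders. A rule is *non-idling* if it idles only after all packets are delivered. Let $\pi_i^r$ be the delivery probability of client $i$ under rule $r$, and define the drift of $r$ by

$$g_i^r=(q_i-\pi_i^r)/p_i .$$

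A *policy* has update times $0=T_0<T_1<\cdots$, which are $\mathcal H_t$-stopping times. There may be only finitely many. At time $T_k$ it chooses an $\mathcal H_{T_k}$-measurable *plan*, meaning a sequence of rules for all later frames. It follows this plan through frame $T_{k+1}$. We count

$$U(T)=\#\{k\ge1:T_k\le T\}.$$

A general policy of this kind is *event-triggered*. It is *self-triggered* if $T_{k+1}$ is $\mathcal H_{T_k}$-measurable, and *time-triggered* if the $T_k$ are deterministic. Taking $T_k=k$ recovers all randomized history-dependent schedulers.

Let $I=(\tau-\sum_i\gamma_i)^+$, and define

$$\sigma^2=\sum_i\frac{q_i(1-p_i)}{p_i^2}+\operatorname{Var}I+2E\Big[I\Big(\tau-I-\sum_i\frac1{p_i}\Big)\Big].$$

Let $\Lambda$ be the set of probability vectors $\lambda$ on the rules with $\sum_r\lambda_r\pi^r=q$, and define

$$\kappa_i(\lambda)^2=\sum_r\lambda_r\frac{\pi_i^r(1-\pi_i^r)}{p_i^2},\qquad \kappa=\min_{\lambda\in\Lambda}\sum_i\kappa_i(\lambda).$$

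Finally, let $\mathbb H=\{y\in\mathbb R^N:\sum_i y_i=0\}$.

**Lemma 1.**

1. We have $\sum_i g_i^r\ge0$, with equality exactly for non-idling rules. The convex hull of the drifts of the priority orders contains the drift of every non-idling rule. It also contains a closed ball in $\mathbb H$ about $0$ of some radius $\eta>0$.
2. Under a non-idling rule $r$, the variance of $\sum_i\xi_i/p_i$ is $\sigma^2-\sum_i g_i^r(1-p_i)/p_i$.
3. Each $\kappa_i(\lambda)$ is positive on $\Lambda$. The minimum defining $\kappa$ is attained at some $\lambda^*$ supported on priority orders, and $0<\sigma<\kappa$.

*Proof.* 1) The expected number of transmissions to a set $S$ is $\sum_{i\in S}\pi_i^r/p_i$. It is at most $f(S)$, with equality for a priority order that puts $S$ first. For the full set, equality holds exactly when $r$ is non-idling.

Given $a\in\mathbb H$, label the clients so that $a_1\ge\dots\ge a_N$. For non-idling $r$, summation by parts gives

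$$-\langle a,g^r\rangle=\sum_{j<N}(a_j-a_{j+1})\sum_{i\le j}\frac{\pi_i^r-q_i}{p_i}.$$

The order $(1,\dots,N)$ maximizes this expression. By (1), the maximum is at least $\eta|a|$ for some $\eta>0$ independent of $a$. Both claims about the hull follow by separation.

2) Put $\Xi=\sum_i\xi_i/p_i$ and $D=\tau-I-\Xi$. Then $D$ is a sum of martingale differences over the busy slots, and a slot given to client $i$ contributes variance $(1-p_i)/p_i$. Hence $ED=0$ and $ED^2=\sum_i\pi_i^r(1-p_i)/p_i^2$. When $I>0$ all packets are delivered, so $ID=I(\tau-I-\sum_i1/p_i)$. Now expand $\operatorname{Var}\Xi=\operatorname{Var}(D+I)$.

3) By part 1, $\Lambda$ is nonempty and compact, and its members use only non-idling rules. Replace each rule by a mixture of priority orders with the same delivery probabilities. Since $\pi(1-\pi)$ is concave, no $\kappa_i(\lambda)$ increases. Condition (1) and the monotonicity of $f$ give $q_i>0$, so $\kappa_i(\lambda)^2\ge q_i(1-p_i)^\tau/p_i^2>0$.

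Draw $r$ from $\lambda^*$, run one frame, and put $\zeta_i=(\xi_i-\pi_i^r)/p_i$. Then $\|\zeta_i\|_2=\kappa_i(\lambda^*)$, and part 2 gives $\|\sum_i\zeta_i\|_2=\sigma$. Thus $\sigma\le\kappa$, with equality only if the $\zeta_i$ are positive multiples of one another.

Under a fixed non-idling rule, the outcomes "no transmission succeeds" and "only the first succeeds" both have positive probability. They differ in exactly one $\zeta_i$. This excludes equality, and also shows that $\sigma>0$. ∎

For $\tau=1$, the fact that the throughputs determine the total variance is also noted in [6]. From now on, $\kappa_i$ means $\kappa_i(\lambda^*)$.

## III. Preliminary Results

We use four standard results.

**(P1) Freedman's inequality [14].** A martingale started at $0$, with increments bounded by $K$ and total predictable variance at most $\nu$, reaches $z>0$ with probability at most $\exp(-z^2/(2\nu+2Kz))$. In particular, if $\nu\le(b^2+o(1))t$, it reaches $z\phi(t)$ with probability at most $(\log t)^{-z^2/b^2+o(1)}$.

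**(P2) Kolmogorov's lower bound [15, §5.2].** Fix $K,c,z>0$. Uniformly over sums $Z$ of independent centered variables bounded by $K$ with $\operatorname{Var}Z\ge ct$,

$$P\big(Z>z\sqrt{2\operatorname{Var}(Z)\log\log t}\big)\ge(\log t)^{-z^2-o(1)}.$$

**(P3) Lévy's Borel–Cantelli lemma [16, §12.15].** If the events $E_n$ are adapted to a filtration $\mathcal G_n$, then a.s. $\sum\mathbf 1_{E_n}$ and $\sum P(E_n\mid\mathcal G_{n-1})$ converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.

**(P4) Strassen's invariance principle [17].** Suppose a martingale $X$ has bounded increments and predictable variance $(\sigma^2+o(1))t$ a.s., with $\sigma>0$. Then it can be realized together with a Brownian motion $B$ so that $X(t)=\sigma B(t)+o(\phi(t))$ a.s.

### A. Martingale Estimates

If $r(l)$ is the rule used in frame $l$, then $x=Y+M$, where

$$Y(t)=\sum_{l\le t}g^{r(l)},\qquad M_i(t)=\sum_{l\le t}\frac{\pi_i^{r(l)}-\xi_i(l)}{p_i}.$$

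The $M_i$ and their sum $X=\sum_iM_i$ are martingales with bounded increments. By Lemma 1, $W\ge X$.

We use Erdős's grid [18], $t_n=\lceil e^{n/\log n}\rceil$ for $n\ge n_0$, where $n_0$ is large. It satisfies

$$t_n-t_{n-1}\sim t_n/\log n,\qquad \log t_n\sim n/\log n .$$

*Cell $n$* consists of frames $t_{n-1}+1,\dots,t_n$.

**Lemma 2.** Under every policy, almost surely,

$$M(t)=O(\phi(t)),\qquad \max_{t_{n-1}\le t\le t_n}|M(t)-M(t_{n-1})|=o(\phi(t_n)).$$

*Proof.* For large $C$, (P1) shows that the maximum exceeds $C\sqrt{t_n}$ with probability $O(n^{-2})$. The same bound holds for the event $|M(t_n)|>C\phi(t_n)$. Apply Borel–Cantelli. ∎

For the lower bounds we fix $\theta>1$ and $\beta\in(0,1)$, and use windows with endpoints

$$s_n=\lceil\beta\theta^n\rceil,\qquad u_n=\lceil\theta^n\rceil .$$

**Lemma 3.** Suppose $\limsup x_i(t)/\phi(t)<\infty$ a.s. for every $i$.

1. Almost surely $x(t)=O(\phi(t))$, $\limsup X/\phi=\sigma$ and $\liminf X/\phi=-\sigma$. In particular, a policy can attain $v$ only if $V\ge\sigma$.
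2. Let $J$ be a deterministic set with $\sum_{n\in J}1/n=\infty$, and let $b,\chi>0$ satisfy $b^2+\chi<1$. Then
$$\sum_{n\in J}n^{-\chi}\,\mathbf 1\{W(s_n)\ge b\sigma\phi(s_n)\}=\infty\quad\text{a.s.}$$

*Proof.* 1) The upper bounds on the $x_i$, together with $W\ge X$ and Lemma 2, give $x=O(\phi)$. Hence $Y=O(\phi)$. A rule that fails to be non-idling raises $\sum_iY_i$ by at least a positive constant, so such rules are used $O(\phi(t))$ times. By Lemma 1(2), the predictable variance of $X(t)$ is $\sigma^2t+O(\phi(t))$. Apply (P4) and the Brownian law of the iterated logarithm.

2) It suffices to prove the claim for $X$, realized as in (P4). Choose $b'>b$ and an integer $k$ such that

$$\frac{b'^2}{1-\theta^{-k}}+\chi<1,\qquad \theta^{-k/2}<b'-b.$$

The part $J'$ of $J$ in some residue class modulo $k$ still has a divergent harmonic sum. For $n\in J'$, the events

$$\{B(s_n)-B(s_{n-k})\ge b'\phi(s_n)\}$$

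are independent, and have probability at least $n^{\chi-1}$ for large $n$. Their indicators, weighted by $n^{-\chi}$, are bounded independent variables whose means have infinite sum. The weighted sum therefore diverges a.s.

Since $B(s_{n-k})\ge-(\theta^{-k/2}+o(1))\phi(s_n)$, for all large $n$ the event above implies $X(s_n)\ge b\sigma\phi(s_n)$. ∎

### B. Windows Without Updates

Fix $v$ and $\varepsilon>0$, and put $v_i'=v_i+\varepsilon/N$ and $V'=V+\varepsilon$. Consider the plan in force after time $s_n$, including any update at that time. Let $\tilde x(u_n)$ be the vector that would result from following this plan through frame $u_n$, with the same variables $\gamma_i(t)$. Define

$$E_n=\{\tilde x_i(u_n)>v_i'\phi(u_n)\text{ for some }i\}\in\mathcal F_{u_n}.$$

Call $n$ *quiet* if no update lies strictly between $s_n$ and $u_n$. For quiet $n$ we have $\tilde x(u_n)=x(u_n)$. So if the policy attains $v$, then

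$$\text{a.s., } E_n \text{ occurs for only finitely many quiet } n.\tag{2}$$

**Lemma 4.** Let $z>0$ and $\chi>z^2/((1-\beta)\kappa^2)$. For every policy and all large $n$, we have $P(E_n\mid\mathcal F_{s_n})\ge n^{-\chi}$ on the event

$$W(s_n)\ge(V'-z)\phi(u_n),\qquad \min_i x_i(s_n)\ge-u_n^{2/3}.$$

*Proof.* Write $s=s_n$ and $u=u_n$, and condition on $\mathcal F_s$. The margins $z_i=v_i'\phi(u)-x_i(s)$ satisfy $\sum_iz_i\le z\phi(u)$ and $z_i\le2u^{2/3}$.

Let $\lambda$ be the empirical distribution of the planned rules in frames $s+1,\dots,u$. Then $\tilde x_i(u)-x_i(s)$ is a sum of independent bounded variables. Its mean is $m_i=(u-s)\sum_r\lambda_rg_i^r$, and its variance is $(u-s)\kappa_i(\lambda)^2$.

If some $m_i>3u^{2/3}$, Chebyshev's inequality shows that $E_n$ has conditional probability at least $1/2$. Otherwise, $\sum_im_i\ge0$ gives $|m_i|\le3Nu^{2/3}$ for all $i$, so $\sum_r\lambda_r\pi^r=q+O(u^{-1/3})$. By compactness and Lemma 1(3), uniformly over such plans,

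$$\kappa_i(\lambda)\ge c,\qquad \sum_i\kappa_i(\lambda)\ge\kappa-o(1).$$

Since $\sum_i(z_i-m_i)\le z\phi(u)$, some client satisfies $z_i-m_i\le z\phi(u)\kappa_i(\lambda)/\sum_j\kappa_j(\lambda)$. For this client,

$$\frac{z_i-m_i}{\kappa_i(\lambda)\sqrt{u-s}}\le\Big(\frac{z}{\kappa\sqrt{1-\beta}}+o(1)\Big)\sqrt{2\log\log u}.$$

Apply (P2), noting that $\log u\sim n\log\theta$. ∎

For a policy that attains $v$, the second condition in Lemma 4 holds a.s. for all large $n$, by Lemma 3. We use this without further comment.

**Lemma 5.** Suppose a self-triggered policy attains $v$. Then

$$\sum_{n\text{ quiet}}P(E_n\mid\mathcal F_{s_n})<\infty\quad\text{a.s.}\tag{3}$$

Moreover, on every path with $\sum_{n\text{ quiet}}1/n<\infty$,

$$\liminf_{T\to\infty}\frac{U(T)}{\log T}\ge\frac1{\log(\theta/\beta)}.\tag{4}$$

*Proof.* The first update after $s_n$ is already booked at time $s_n$, so $\{n\text{ quiet}\}\in\mathcal F_{s_n}$. Choose $k$ with $\beta\theta^k\ge1$, so that $u_n\le s_{n+k}$. Apply (P3) to the events $E_n\cap\{n\text{ quiet}\}$ along each residue class modulo $k$. With (2), this gives (3).

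If $\sum_{n\text{ quiet}}1/n<\infty$, the quiet indices have density zero. Thus $(1-o(1))\log T/\log\theta$ of the windows ending by time $T$ contain an update. One update lies in at most $1+\log(1/\beta)/\log\theta$ windows, which gives (4). ∎

### C. A Tracking Schedule

One construction serves all three classes. For $s<t$, define

$$y_i(s,t)=v_i\phi(t)-M_i(s)-\frac{\kappa_i}{\kappa}\big(V\phi(t)-X(s)\big),$$

$$Z_i(s,t)=X(s)+\frac{\kappa}{\kappa_i}\big(M_i(t)-M_i(s)\big).$$

The vector $y(s,t)$ lies in $\mathbb H$ and is known at time $s$. It is our target for $Y(t)$. It divides the remaining margin among the clients in proportion to the $\kappa_i$, and satisfies

$$y_i(s,t)+M_i(t)-v_i\phi(t)=\frac{\kappa_i}{\kappa}\big(Z_i(s,t)-V\phi(t)\big).\tag{5}$$

For a probability vector $\lambda$ on the rules, build a *$\lambda$-sequence* by taking as its $l$th term a rule $r$ that has so far occurred fewer than $\lambda_rl$ times. Among the first $l$ terms, rule $r$ then occurs $\lambda_rl+O(1)$ times, uniformly in $\lambda$.

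The *tracking schedule* follows a $\lambda^*$-sequence up to time $t_{n_0}$. Each later cell $n$ has a *reference time* $\rho_n\in\{0,t_{n_0},\dots,t_{n-1}\}$, chosen by time $t_{n-1}$. The cell is run in two steps.

1. Let $\Delta=y(\rho_n,t_n)-Y(t_{n-1})$. If $\Delta\neq0$, use Lemma 1 to choose a mixture $\lambda$ of priority orders with drift $\eta\Delta/|\Delta|$. Follow a $\lambda$-sequence for $\lfloor\min(|\Delta|/\eta,\,t_n^{2/3})\rfloor$ frames.
2. Follow a $\lambda^*$-sequence for the rest of the cell.

The process $Y$ depends only on the rules used. Hence an update at a grid point $s$ can plan any number of later cells whose reference times are $s$ or $0$.

**Lemma 6.** For any choice of reference times, the tracking schedule has the following properties.

1. The predictable variances accumulated by $M_i$ and $X$ over $(s,t_n]$ are $\kappa_i^2(t_n-s)+o(t_n)$ and $\sigma^2(t_n-s)+o(t_n)$. This holds uniformly over all outcomes and all $s\in\{0,t_{n_0},\dots,t_{n-1}\}$.
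2. Almost surely, $\limsup Z_i(t_{n-1},t_n)/\phi(t_n)\le\sigma$.
3. The schedule attains $v$ provided that
$$\limsup_{n\to\infty}Z_i(\rho_n,t_n)/\phi(t_n)\le V\quad\text{a.s. for every }i.\tag{6}$$

*Proof.* Step 1 takes a vanishing fraction of each cell. So the empirical distribution of rules in cell $n$ tends to $\lambda^*$, uniformly over outcomes. Part 1 follows from this and Lemma 1(2).

By part 1, (P1) and Borel–Cantelli, $\limsup X(t_n)/\phi(t_n)\le\sigma$. Lemma 2 then gives part 2.

For part 3, let $D_n=|Y(t_n)-y(\rho_n,t_n)|$. The targets are $O(\phi(t_n))$ a.s., so

$$D_n\le\big(D_{n-1}+O(\phi(t_n))-\eta t_n^{2/3}\big)^++O(1).$$

Hence $D_n=O(1)$. By (5) and (6), $\limsup x_i(t_n)/\phi(t_n)\le v_i$.

Within cell $n$, the process $Y$ stays within $O(1)$ of the segment joining its endpoint values. By Lemma 2, $x$ stays within $o(\phi(t_n))$ of the segment from $x(t_{n-1})$ to $x(t_n)$. Since $\phi(t_{n-1})\sim\phi(t_n)$, the bound extends to all times. ∎

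If $V\ge\kappa$, take $\rho_n=0$ for all $n$. Then $Z_i(0,t_n)$ has predictable variance $(\kappa^2+o(1))t_n$, and (6) follows from (P1) and Borel–Cantelli. So $v$ is attained without updates.

In Sections IV–VI the reliabilities are known, and we assume $\sigma\le V<\kappa$. We put

$$\beta_0=1-\frac{V^2}{\kappa^2},\qquad \beta_1=\frac{\kappa^2-V^2}{\kappa^2-\sigma^2},$$

so that $0<\beta_0<\beta_1\le1$.

## IV. Time-Triggered Updates

A fixed calendar must allow for a large total debt at an update, followed by a bad run for a single client.

**Theorem 1.** Assume (1).

1. If $\sigma<V<\kappa$, every time-triggered policy that attains $v$ satisfies
$$\liminf_{T\to\infty}\frac{U(T)}{\log T}\ge\frac1{\log(1/\beta_1)},$$
and one such policy has $U(T)\sim\log T/\log(1/\beta_1)$.
2. If $V=\sigma$, every time-triggered policy that attains $v$ has $U(T)/\log T\to\infty$. For any function $h(T)\to\infty$, one such policy has $U(T)\le h(T)\log T$ for large $T$.

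*Proof.* *Lower bounds.* Fix $\beta<\beta_1$. Then $\Gamma^2=\beta\sigma^2+(1-\beta)\kappa^2$ exceeds $V^2$. Choose $\varepsilon$ so that $V'<\Gamma$, and set

$$b=\frac{\sqrt\beta\,\sigma V'}{\Gamma^2},\qquad z=\frac{(1-\beta)\kappa^2V'}{\Gamma^2}.$$

These satisfy

$$b\sigma\sqrt\beta=V'-z,\qquad b^2+\frac{z^2}{(1-\beta)\kappa^2}=\frac{V'^2}{\Gamma^2}<1.$$

Increase $b$ slightly, and choose $\chi$ with $z^2/((1-\beta)\kappa^2)<\chi<1-b^2$. For large $n$, the inequality $W(s_n)\ge b\sigma\phi(s_n)$ then implies $W(s_n)\ge(V'-z)\phi(u_n)$.

A time-triggered policy is self-triggered, so Lemma 4 and (3) give

$$\sum_{n\text{ quiet}}n^{-\chi}\,\mathbf 1\{W(s_n)\ge b\sigma\phi(s_n)\}<\infty\quad\text{a.s.}$$

The set of quiet indices is deterministic. By Lemma 3(2), its harmonic sum must be finite, so (4) holds. Let $\theta\downarrow1$ and $\beta\uparrow\beta_1$. This proves both lower bounds, since $\beta_1=1$ when $V=\sigma$.

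*Upper bounds.* Take a calendar of grid points with $T_1=t_{n_0}$ and $T_k/T_{k+1}\to\beta_1$. If $V>\sigma$, let $T_{k+1}$ be the first grid point at or after $T_k/\beta_1$. If $V=\sigma$, let the ratios tend to $1$ slowly enough that $U(T)\le h(T)\log T$ eventually.

Use the tracking schedule, with $\rho_n$ the latest update at or before $t_{n-1}$. Then $\rho_n/t_n\ge\beta_1-o(1)$. The variable $Z_i(\rho_n,t_n)$ is a sum of bounded martingale differences, with predictable variance

$$\sigma^2\rho_n+\kappa^2(t_n-\rho_n)+o(t_n)\le\big(\beta_1\sigma^2+(1-\beta_1)\kappa^2+o(1)\big)t_n=(V^2+o(1))t_n.$$

By (P1), it exceeds $(V+\varepsilon)\phi(t_n)$ with probability at most $n^{-(V+\varepsilon)^2/V^2+o(1)}$. This is summable for every $\varepsilon>0$, so (6) holds. ∎

## V. Self-Triggered Updates

A self-triggered policy can book an early update when it sees a large total debt. This happens so rarely that $\sigma$ drops out of the leading term.

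**Theorem 2.** Assume (1) and $\sigma\le V<\kappa$. Every self-triggered policy that attains $v$ satisfies

$$\liminf_{T\to\infty}\frac{U(T)}{\log T}\ge\frac1{\log(1/\beta_0)}\quad\text{a.s.},$$

and one such policy has $U(T)\sim\log T/\log(1/\beta_0)$ a.s.

*Proof.* *Lower bound.* Fix $\beta<\beta_0$. Choose $\varepsilon$ so that $z=V+2\varepsilon$ satisfies $z^2<(1-\beta)\kappa^2$. Lemma 4 with $\chi=1$, together with (3), gives

$$\sum_{n\text{ quiet}}\frac1n\,\mathbf 1\{W(s_n)\ge-\varepsilon\phi(u_n)\}<\infty\quad\text{a.s.}$$

Since $W\ge X$, (P1) gives $P(W(s_n)<-\varepsilon\phi(u_n))\le n^{-c}$ for large $n$. The indices excluded by the indicator therefore have a finite harmonic sum a.s. Thus $\sum_{n\text{ quiet}}1/n<\infty$. Apply (4), and let $\theta\downarrow1$ and $\beta\uparrow\beta_0$ along sequences.

*Upper bound.* Call $m$ *high* if $X(t_m)>\phi(t_m)/(\log m)^{1/4}$. The first update is at $t_{n_0}$. At an update at $t_m$, book the next one for $t_{m+1}$ if $m$ is high. Otherwise book it for the first grid point at or after $t_m/\beta_0$. Use the tracking schedule, with the latest update as the reference time.

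Suppose $\rho_n=t_m$. If $m$ is high, then $m=n-1$ and Lemma 6(2) applies. Otherwise $t_m>\beta_0t_{n-1}$, and

$$Z_i(t_m,t_n)\le o(\phi(t_n))+\frac{\kappa}{\kappa_i}\big(M_i(t_n)-M_i(t_m)\big).$$

There are $O(\log n)$ indices $m<n$ with $t_m>\beta_0t_{n-1}$. For each of them, the last term has predictable variance at most $((1-\beta_0)\kappa^2+o(1))t_n=(V^2+o(1))t_n$. A union bound, (P1) and Borel–Cantelli give (6).

At most $1+\log T/\log(1/\beta_0)$ updates up to time $T$ occur at indices that are not high. By (P1), $P(m\text{ high})\le e^{-c\sqrt{\log m}}$, so

$$\sum_{m\text{ high}}\frac{\log m}{m}<\infty\quad\text{a.s.}$$

By Kronecker's lemma, the number of high indices up to $n$ is $o(n/\log n)=o(\log t_n)$. ∎

## VI. Event-Triggered Updates

An event-triggered policy can follow a fixed schedule until some client approaches its bound. It makes no attempt to keep the debts equal in the meantime.

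**Theorem 3.** Assume (1) and $\sigma\le V<\kappa$. Every policy that attains $v$ satisfies

$$\liminf_{T\to\infty}\frac{\log U(T)}{\log\log T}\ge1-\frac{V^2}{\kappa^2}\quad\text{a.s.},$$

and one such policy has $U(T)=(\log T)^{1-V^2/\kappa^2+o(1)}$ a.s.

*Proof.* *Lower bound.* Fix $\chi\in(V^2/\kappa^2,1)$. Choose $\beta$ and $\varepsilon$ so small that $z=V'+2\sigma\sqrt\beta$ satisfies $z^2/((1-\beta)\kappa^2)<\chi$. Take $\theta=1/\beta$, so that $s_n=u_{n-1}$ and the windows are disjoint.

By Lemma 3, a.s. $W(s_n)\ge-2\sigma\sqrt\beta\,\phi(u_n)$ for all large $n$. Lemma 4 then gives $P(E_n\mid\mathcal F_{u_{n-1}})\ge n^{-\chi}$ for all large $n$. By (P3), at least $(1-o(1))m^{1-\chi}$ of the events $E_n$ with $n\le m$ occur.

By (2), all but finitely many of the corresponding windows contain an update. Hence $U(T)\ge c(\log T)^{1-\chi}$ eventually. Let $\chi\downarrow V^2/\kappa^2$ along a sequence.

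*Upper bound.* Call $m\ge n_0$ an *alarm* if

$$M_i(t_m)>\frac{\kappa_i}{\kappa}V\phi(t_m)\quad\text{for some }i.\tag{7}$$

Use the tracking schedule, with $\rho_n=t_{n-1}$ if $n-1$ is an alarm and $\rho_n=0$ otherwise. Updates are needed only at alarms. The plan written at an alarm uses the current time as the reference for the next cell, and $0$ for all later cells.

If $n-1$ is an alarm, Lemma 6(2) applies. If it is not, Lemma 2 gives

$$Z_i(0,t_n)=\frac{\kappa}{\kappa_i}M_i(t_n)\le(V+o(1))\phi(t_n).$$

Thus (6) holds, and the policy attains $v$.

By Lemma 6(1) and (P1), $m$ is an alarm with probability at most $m^{-V^2/\kappa^2+o(1)}$. So for each $\varepsilon>0$, we have $\sum_{m\text{ alarm}}m^{-\beta_0-\varepsilon}<\infty$ a.s. There are therefore $O(n^{\beta_0+\varepsilon})$ alarms up to $n$. Since $n=(\log t_n)^{1+o(1)}$, the bound on $U$ follows. ∎

### A. The Amount of Feedback When $\tau=1$

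When $\tau=1$, a plan is simply a list of whom to serve, and can be followed without acknowledgments. Suppose that each client observes its own deliveries, and that the access point learns about them only from messages on an error-free two-way control channel. Silence is free.

**Corollary.** Assume (1), $\tau=1$ and $\sigma\le V<\kappa$. Then $v$ can be attained while exchanging, a.s., $(\log T)^{\beta_0+o(1)}$ control bits in the first $T$ frames. Every protocol that attains $v$ a.s. uses at least $(\log T)^{\beta_0-o(1)}$ messages.

*Proof.* Client $i$ can compute $M_i$ from the plan and its own deliveries. It sends one bit when its inequality in (7) holds. The access point then collects every $M_j(t_m)$, rounded to a multiple of $\sqrt{t_m}$. It broadcasts these values so that the clients can compute the new plan.

By Lemma 2, this takes $O(\log\log\log t_m)$ bits. Using the rounded values and their sum keeps the target in $\mathbb H$, and changes it by $O(\sqrt{t_m})=o(\phi(t_m))$. The proof of Theorem 3 is unaffected.

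Conversely, a protocol defines a policy that updates whenever the access point receives a message. Its plan is what the access point would do if no further message arrived. Apply Theorem 3. ∎

## VII. Unknown Reliabilities With $\tau=1$

In this section $\tau=1$, and $q$ is fixed with $q_i>0$ and $\sum_iq_i<1$. The reliability vectors satisfying (1) are given by $p_i=q_i/w_i$, where $w$ ranges over

$$\Omega=\Big\{w:\ \sum_iw_i=1,\ w_i>q_i\text{ for all }i\Big\}.$$

A policy is *blind* if it does not depend on $w$. Write $\log_3=\log\log\log$. Let $A_i(t)$ and $D_i(t)$ count the attempts and deliveries for client $i$. Then

$$M_i=A_i-D_i/p_i,\qquad x_i(t)=w_it-A_i(t)+M_i(t).\tag{8}$$

**Lemma 7.** For any weights $\alpha_i>0$, there is a blind non-idling policy such that, for every $w\in\Omega$, almost surely

$$\frac{d_i(t)}{\alpha_i}-\frac{d_j(t)}{\alpha_j}=o(\phi(t))\ \text{ for all }i,j,\qquad U(T)\le(1+o(1))\frac{\log T}{\log_3T}.$$

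*Proof.* For a positive vector $a$, put

$$\psi(a)=\frac{\sum_jq_j/a_j-1}{\sum_j\alpha_j/a_j},\qquad F_i(a)=\frac{q_i-\alpha_i\psi(a)}{a_i}.$$

Then $F$ is smooth, $\sum_iF_i=1$ and $F(p)=w$.

*The policy.* At an update, store $a=\hat p(t)$, where $\hat p_i=D_i/A_i$. Set $\hat w=F(a)$ if this is defined and lies in $\Omega$. Otherwise, and before the first update, let $\hat w$ be a fixed point of $\Omega$. The plan always serves a client minimizing $A_i/\hat w_i$, which requires no feedback.

Put $h_n=\log\log n$. Update at $t_{n_0}$, and afterwards at $t_n$ exactly when

$$|\hat p(t_n)-a|>\frac1{h_n}\sqrt{\frac{\log n}{t_n}}.\tag{9}$$

*The debts.* Let $q_*=\min_iq_i$. A client $j$ is served only when $A_j\le A_i/q_*$ for all $i$. Hence $A_j\le1+A_i/q_*$ at all times, and $A_i(t)\ge q_*(t-N)/N$. In particular, $\hat p$ is defined from time $t_{n_0}$ on.

Since $\hat p_i=p_i(1-M_i/A_i)$, Lemma 2 shows that $\hat p\to p$, and that $\hat p$ varies by $o(\phi(t)/t)$ within a cell. By (9), both $|\hat p(t)-a|$ and the jumps of $a$ are $o(\phi(t)/t)$. Thus $\hat w=F(a)$ eventually.

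Let $K(t)=\max_i(A_i(t)-\hat w_it)$. The client chosen for service has $A_j(t)\le\hat w_jt$. So, while $\hat w$ is unchanged,

$$K(t+1)\le\max(1,K(t)-q_*).$$

An update at $t_n$ raises $K$ by $o(\phi(t_n))$, which is negligible compared with the length of a cell. So eventually $K\le1$ at the end of every cell, before any update there, and $K(t)=o(\phi(t))$.

The differences $A_i(t)-\hat w_it$ sum to zero, so all of them are $o(\phi(t))$. Therefore

$$d_i(t)=q_it-\hat p_i(t)A_i(t)=t\big(q_i-a_iF_i(a)\big)+o(\phi(t))=\alpha_i\,t\,\psi(a)+o(\phi(t)).$$

This proves the first claim.

*The number of updates.* Call $n$ *bad* if $|\hat p(t_n)-p|>h_n/\sqrt{t_n}$. By (P1), this has probability at most $Ce^{-ch_n^2}$. Hence $\sum_{n\text{ bad}}(\log n)^2/n<\infty$ a.s. By Kronecker's lemma, there are $o(\log T/\log\log T)$ bad grid points up to $T$.

Let $t_m<t_n$ be consecutive updates with neither index bad. The left side of (9) is then at most $2h_n/\sqrt{t_m}$. It follows that $t_n/t_m>\log n/(4h_n^4)$, and so

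$$\log(t_n/t_m)\ge(1-o(1))\log_3t_n .$$

For $t_n\ge e^{\sqrt{\log T}}$, we have $\log_3t_n\ge\log_3T-\log2$. There are thus at most $(1+o(1))\log T/\log_3T$ such pairs with $e^{\sqrt{\log T}}\le t_n\le T$. The earlier grid points number $O(\sqrt{\log T}\log\log T)$, and each bad index belongs to at most two pairs. ∎

**Lemma 8.** Fix a blind policy. For Lebesgue almost every $w\in\Omega$, if the policy attains some $v\in\mathbb R^N$ under $w$, then a.s. $U(T)\ge(1-o(1))\log T/\log_3T$.

*Proof.* Draw $w$ uniformly from a closed $(N-1)$-dimensional ball $\mathcal B\subset\Omega$. Let $Q$ be the joint law of $w$ and the history. Fix $\varepsilon>0$, and for large $n$ define new windows and thresholds by

$$s_n=\lceil e^n\rceil,\quad u_n=\lceil(\log n)^{1+4\varepsilon}\rceil s_n,\quad \delta_n=(\log n)^{-\varepsilon},\quad \ell_n=\frac{\delta_nu_n}{\sqrt{s_n}}.$$

Then $\ell_n\ge(\log n)^{1/2+\varepsilon}\sqrt{u_n}$, so $\phi(u_n)=o(\ell_n)$. Let $G_n\in\mathcal H_{u_n}$ be the event that no update lies strictly between $s_n$ and $u_n$, and that $|d_1(u_n)|\le\ell_n$. We first show that

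$$Q(G_n\mid\mathcal H_{s_n})\to0\quad\text{a.s.}\tag{10}$$

Let $\bar w_n$ be the value of $A_1(u_n)/u_n$ prescribed by the plan in force after time $s_n$. It is $\mathcal H_{s_n}$-measurable. By (8) and $p_1\ge q_1$, on $G_n$ at least one of the following holds:

- $|M_1(u_n)|>\ell_n$;
- $w$ is within $s_n^{-1/2}$ of the relative boundary $\partial\mathcal B$;
- $w$ lies in the slab
$$S_n=\big\{w\in\mathcal B:\ \operatorname{dist}(w,\partial\mathcal B)>s_n^{-1/2},\ \ |w_1-\bar w_n|\le(1+1/q_1)\,\delta_ns_n^{-1/2}\big\}.$$

The first event has probability at most $2e^{-c(\log n)^{1+2\varepsilon}}$, by (P1). The second has probability $O(s_n^{-1/2})$. Both bounds are summable, so the conditional probabilities of these two events tend to zero a.s.

For the slab, write $s=s_n$. Since the policy is blind, the conditional density of $w$ given $\mathcal H_s$ is proportional to

$$L(w)=\prod_i(q_i/w_i)^{D_i(s)}(1-q_i/w_i)^{A_i(s)-D_i(s)}.$$

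The second derivatives of $\log L$ are bounded by $Cs$ on $\mathcal B$. Take a unit vector $\omega\in\mathbb H$ with $\omega_1\ne0$. For $w\in S_n$ and $0\le h\le s^{-1/2}$, Taylor's theorem gives

$$L(w)\le C\sqrt{L(w+h\omega)L(w-h\omega)}\le C\big(L(w+h\omega)+L(w-h\omega)\big).$$

Average over $h$, and integrate over $S_n$. A line in direction $\omega$ meets $S_n$ in a set of length at most $C\delta_ns^{-1/2}$. Hence

$$\int_{S_n}L\le C\sqrt s\int_{|h|\le s^{-1/2}}\int_{S_n}L(w+h\omega)\,dw\,dh\le C\delta_n\int_{\mathcal B}L.$$

This proves (10).

The variables $\zeta_n=\mathbf 1_{G_n}-Q(G_n\mid\mathcal H_{s_n})$ are bounded, and $\zeta_n$ is orthogonal to $\zeta_k$ whenever $s_k\ge u_n$. Therefore

$$E_Q\Big(\sum_{n\le m}\zeta_n\Big)^2=O(m\log\log m).$$

Chebyshev's inequality and Borel–Cantelli give $\sum_{n\le m}\zeta_n=o(m)$ a.s. along the squares, and boundedness extends this to all $m$. With (10), the indices at which $G_n$ occurs have density zero, $Q$-a.s. By Fubini's theorem, the same holds a.s. under almost every $w\in\mathcal B$.

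Fix such a $w$, under which the policy attains some $v$. Lemma 3 gives $d_1=O(\phi)$, so $|d_1(u_n)|\le\ell_n$ eventually. Thus all but $o(m)$ of the first $m$ windows contain an update. One update lies in at most $(1+4\varepsilon+o(1))\log\log m$ of these windows.

Take the largest $m$ with $u_m\le T$. Then $m\sim\log T$, and

$$U(T)\ge\frac{1-o(1)}{1+4\varepsilon}\cdot\frac{\log T}{\log_3T}.$$

Let $\varepsilon\downarrow0$ along a sequence, and cover $\Omega$ by countably many balls. ∎

**Theorem 4.** Let $\tau=1$. For any weights $\alpha_i>0$, there is a blind event-triggered policy which, for every $w\in\Omega$, attains

$$v_i=\sigma\,\frac{\alpha_i/p_i}{\sum_j\alpha_j/p_j},\qquad\text{so that }V=\sigma,$$

and a.s. makes at most $(1+o(1))\log T/\log_3T$ updates. Conversely, for each blind policy and almost every $w\in\Omega$, attaining any $v\in\mathbb R^N$ a.s. requires at least $(1-o(1))\log T/\log_3T$ updates.

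*Proof.* The policy of Lemma 7 never idles, so $W=X$. That lemma then gives $x_i=(v_i/\sigma)X+o(\phi)$. By Lemma 2 this is $O(\phi)$, so Lemma 3 gives $\limsup X/\phi=\sigma$. The converse is Lemma 8. ∎

The words "almost every" cannot be removed. The policy of Theorem 3, designed for one fixed vector $w$, is blind and makes fewer updates at that vector.

## VIII. Conclusions and Further Work

When only the constraint on all the clients is tight and the reliabilities are known, the number of updates needed for a given pathwise debt guarantee is governed by $V$, $\sigma$ and $\kappa$. We found the leading constant for time-triggered and self-triggered policies, and the exponent of $\log T$ for event-triggered policies. For frames of one slot, unknown reliabilities raise the event-triggered count to $(1+o(1))\log T/\log_3T$ at almost every critical parameter, however loose the finite debt constants are.

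Two cases are not covered. When several constraints are tight, service can no longer be shifted in every direction, and the tracking schedule does not apply. When $\tau>1$ and the reliabilities are unknown, a rule can react to the channels within a frame. A lower bound would then have to show that such reactions cannot compensate for errors in the estimates.
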